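# The Gap–Eigengap Ratio Is the Price of Learning Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised spectral learning tunes a similarity on clustered examples so that it will cluster new data sets well. Meilă and Shortreed proposed making the integrality gap of the target small relative to the eigengap. We show that the ratio $r$ of these quantities determines what can be learned efficiently. For mixtures of similarities with common volumes, and targets with two clusters of equal volume, a polynomial time learner has error $r/2+\varepsilon$ on future data. For every $r\le1$, under a standard cryptographic assumption, no polynomial time learner can guarantee less than $r/2$, even when some mixture clusters every data set perfectly. The upper bound extends, in the $\chi^2$ distance, to any number of clusters. Under boundedness conditions it also covers volumes that change with the parameters. Finally, we give approximation schemes for the non-convex ratio itself when its minimum is below 1, and prove that above 1 it is NP-hard to approximate within any constant.

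**Keywords:** Spectral Clustering, Learning, Normalized Cut, Eigengap, Generalization, Computational Complexity

## 1. Introduction

A method for learning the similarity in spectral clustering should run in polynomial time and should work on data sets that it has not seen. The existing criteria are mostly non-convex and are optimized locally, which guarantees neither a good solution nor generalization.

Meilă and Shortreed (2006) based their criterion on a stability theorem: if the integrality gap of a clustering is small compared with the eigengap, then all clusterings of similar quality are close to it. They identified the ratio of the two as a natural objective. This ratio only bounds the error from above, and the eigenvectors can be perfect while it is large. One might therefore expect to learn more by fitting the eigenvectors directly.

We show that, in the worst case, an efficient learner cannot. In the basic two-cluster setting, the best error that can be guaranteed in polynomial time is
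$$\tfrac12\min\Big\{\frac{\text{gap}}{\text{eigengap}},\,1\Big\}.$$
In particular, better than chance clustering can be guaranteed exactly when the ratio is below 1. The same threshold governs the global optimization of the ratio on a training set.

Section 2 fixes notation, and Section 3 describes the problem and earlier work. Section 4 gives our objective and the results on future data. Section 5 treats global optimization, and Section 6 concludes. The longer proofs come after the conclusions.

## 2. Spectral Clustering – Notation and Background

### 2.1 The Gap and the Eigengap

A similarity matrix $S$ is a symmetric non-negative $n\times n$ matrix with positive row sums $D_i$, called volumes. Put $D=\operatorname{diag}(D_i)$, $\pi_i=D_i/\sum_jD_j$ and $L=D^{-1/2}SD^{-1/2}$. The eigenvalues of $L$ are $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$, and we write $\mu_k=1-\lambda_k$.

For a symmetric matrix $A$ and $K<n$, let $\sigma_K(A)$ be the sum of its $K$ largest eigenvalues. Let $\Pi_A$ project onto corresponding eigenvectors, and let $\Delta(A)=\lambda_K(A)-\lambda_{K+1}(A)$ be the *eigengap*.

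We represent the target clustering $\{C_1,\dots,C_K\}$ by the orthogonal projector $H$ onto the span of the vectors $D^{1/2}\mathbf 1_{C_k}$. With $\langle A,B\rangle=\operatorname{tr}AB$, its multiway normalized cut is
$$\mathit{MNCut}=\sum_k\frac{\mathit{Cut}(C_k,\overline{C_k})}{\mathit{Vol}\,C_k}=K-\langle L,H\rangle .$$
Define $\mathit{gap}(A)=\sigma_K(A)-\langle A,H\rangle\ge0$. Then $\mathit{gap}(L)=\mathit{MNCut}-\sum_{k\le K}\mu_k$ is the integrality gap. The *ratio* is $\mathit{gap}/\Delta$, taken to be infinite if $\Delta=0$.

### 2.2 Distances

The convex hull of the rank $K$ projectors is $\mathcal F=\{Z:0\preceq Z\preceq I,\ \operatorname{tr}Z=K\}$. By Ky Fan's principle, $\sigma_K(A)=\max_{Z\in\mathcal F}\langle A,Z\rangle$. For $X,Z\in\mathcal F$ let
$$d(X,Z)=K-\langle X,Z\rangle\ge0 .$$
For two clusterings this is the squared $\chi^2$ distance. For a clustering and an eigenspace it is the cost of Bach and Jordan (2006).

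We use two standard facts. For $Z\in\mathcal F$ and rank $K$ projectors $P,Q$,
$$\langle A,Z\rangle\le\sigma_K(A)-\Delta(A)\,d(Z,\Pi_A),\tag{1}$$
$$\sqrt{d(Z,P)}\le\sqrt{d(Z,Q)}+\sqrt{d(Q,P)}.\tag{2}$$
The first is Ky Fan's principle for $A-\Delta(A)\Pi_A$. With $Z=H$ it gives $d(H,\Pi_L)\le\mathit{gap}/\Delta$, which is Lemma 6 of Meilă and Shortreed. For the second, write $d(Z,P)=\|(I-P)Z^{1/2}\|_F^2$ and split $Z^{1/2}=(I-Q)Z^{1/2}+QZ^{1/2}$.

Two-way clusterings are also written as sign vectors. The misclassification error of $s$ against the target $y$ is $CE=\frac12(1-|\sum_i\pi_is_iy_i|)$. A *bisection* has two clusters of equal volume.

## 3. The Learning Problem

### 3.1 Problem Set-Up

A data set consists of $F\ge2$ similarity matrices $S^1,\dots,S^F$ on the same points, called features, and a number of clusters. For $\theta$ in the probability simplex, let
$$S(\theta)=\sum_f\theta_fS^f .$$
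The volumes are *$\kappa$-comparable* if $D^f_i\le\kappa D_i^{f'}$ for all $i,f,f'$, and *fixed* if $\kappa=1$. Fixed volumes make $L(\theta)$ linear in $\theta$. This case includes doubly stochastic features. It also includes ratio cuts and cuts with prescribed node weights, after padding the diagonals.

The learner receives $m$ independent data sets with their targets, drawn from an unknown distribution, and must cluster a fresh one. The size and the number of clusters may vary between data sets. In that case $K$ in the bounds is the largest number of clusters.

We call $\theta^*$ *$(r,\gamma)$-good* if, almost surely, $L(\theta^*)$ has ratio at most $r$ and eigengap at least $\gamma$. The numerical bounds in our hypotheses are given to the algorithms. Semidefinite programs and eigendecompositions are treated as exact polynomial time operations.

### 3.2 Previous Work

Meilă and Shi (2001) introduced the problem and fitted a target transition matrix. Bach and Jordan (2006) and Cour et al. (2005) fitted eigenvectors. Meilă and Shortreed (2006) minimized $\mathit{gap}-\alpha\Delta^2$ by gradient descent, using the ratio to choose $\alpha$.

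The closest later work is Lajugie et al. (2013). They use a structured hinge loss over projectors and observe that it is convex when the normalized matrix is linear in the parameters. For Gaussian similarities they drop the normalization and seek a stationary point. Up to scaling, their loss is the case $X=H$ of our objective (3). Inequalities (1) and (2) bound it by $4r$ at a suitable scale. Freeing the center $X$ is what gives the optimal constant and the threshold.

Li et al. (2022) study generalization for a given similarity, and Balcan et al. (2020) learn mixtures of metrics for linkage clustering. In classification, Ben-David et al. (2012) show that the hinge loss is essentially the best convex surrogate. Our lower bound is in that spirit, but applies to all efficient learners, through the cryptographic method of Kearns and Valiant (1994).

## 4. The objective

### 4.1 A Hinge Loss with a Free Center

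For symmetric $A$ and $X\in\mathcal F$ define the jointly convex function
$$J(A,X)=\max_{Z\in\mathcal F}\big[d(Z,X)+\langle A,Z-H\rangle\big]=K+\sigma_K(A-X)-\langle A,H\rangle.\tag{3}$$

**Lemma 1**

1. *$d(X,H)\le J(A,X)$.*
2. *If $\Delta(L)>0$, then $J(L/\Delta(L),\Pi_L)$ equals the ratio of $L$.*
3. *If $\Pi$ is a rank $K$ projector and $J=J(A,\Pi)<1$, then $A$ has ratio at most $J$ and eigengap at least $1-J$.*

**Proof** For part 1 take $Z=H$. Part 2 follows from (1), which is an equality at $Z=\Pi_L$.

For part 3, taking $Z=\Pi_A$ gives $\mathit{gap}(A)\le J$. The span of the leading eigenvectors $v_1,\dots,v_{K+1}$ of $A$ contains a unit vector $x$ with $\Pi x=0$. Let $Z$ project onto a $K$-dimensional subspace of this span containing $v_1,\dots,v_{K-1},x$. Then $d(Z,\Pi)\ge1$ and $\langle A,Z\rangle\ge\sigma_K(A)-\Delta(A)$. Hence $\Delta(A)-\mathit{gap}(A)\ge1-J$. The two inequalities give both claims. ■

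Our loss on a data set is
$$\ell(L)=\Big(\min_{\gamma\le z\le2,\ X\in\mathcal F}\ z\,\big[J(L/z,X)-r\big]\Big)_+ .\tag{4}$$
The expression being minimized equals $z(K-r)+\sigma_K(L-zX)-\langle L,H\rangle$. It is jointly convex in $(L,z,zX)$, so $\ell$ is convex and can be computed by semidefinite programming. Moreover, the minimizing pair $(z,X)$ can be found *without knowing the target*.

> **Algorithm Learn**
>
> 1. Start from uniform $\theta$. For each training set, take one exponentiated gradient step on $\ell(L(\theta))$ (Kivinen and Warmuth, 1997).
> 2. Let $\bar\theta$ be the average of the iterates.
> 3. On a new data set, return the minimizer $X$ in (4) for $L(\bar\theta)$.

### 4.2 Error on Future Data

**Theorem 2** *Suppose that the volumes are fixed and that some $\theta^*$ is $(r,\gamma)$-good. With $m\ge8K^2\ln F/(\gamma\varepsilon)^2$ training sets, Algorithm Learn satisfies*
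$$\mathbb E\,\big(d(X,H)-r\big)_+\le\varepsilon .$$
*If the targets are bisections, then for fixed $\varepsilon$ one can round $X$ in polynomial time to a clustering with*
$$\mathbb E\,CE\le r/2+5\sqrt\varepsilon .$$

In words, the eigengap acts as a margin. The sample size is independent of $n$ and logarithmic in the number of features.

For general $K$, one can draw a projector $\Pi$ with mean $X$. Minimizing $d(H',\Pi)$ over clusterings $H'$ is a weighted $K$-means problem (Bach and Jordan, 2006). By (2), a $c$-approximate solution has $\mathbb E\,d(H',H)\le(1+\sqrt c)^2(r+\varepsilon)$.

When the volumes move, both $L$ and $H$ are nonlinear in $\theta$. The same error is still attainable.

**Theorem 3** *Fix $K,\kappa,\rho,\varepsilon$. Suppose that the volumes are $\kappa$-comparable and that some $(r,\gamma)$-good $\theta^*$ has $\mu_{K+1}\le\rho\gamma$ almost surely. Then a polynomial time learner attains the first bound of Theorem 2 from $O(\gamma^{-2}\log F)$ training sets. If the targets are bisections under $\theta^*$, such a learner also exists for the second bound. Errors are measured with the volumes $D(\theta')$ of a mixture $\theta'$ returned by the learner.*

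The condition on $\mu_{K+1}$ is a relative one. It allows the very small eigengaps of sparse geometric graphs.

### 4.3 No Efficient Learner Does Better

We assume that weak pseudorandom functions exist in uniform $\mathrm{NC}^1$. That is, there is a map $(k,z)\mapsto\psi_k(z)\in\{\pm1\}$ in this class, with an efficiently sampled $\nu$-bit key $k$, for which random examples $(z,\psi_k(z))$ are indistinguishable in polynomial time from randomly labeled ones. Such functions follow from standard factoring, Diffie–Hellman or lattice assumptions (Naor and Reingold, 2004; Banerjee et al., 2012).

**Theorem 4** *Under this assumption, fix $r,\varepsilon>0$. There are distributions indexed by the key, with unit volumes, bisection targets, and $n,F,1/\gamma$ polynomial in $\nu$, such that the following hold.*

1. *Some $\theta^*$ is $(r,\gamma)$-good, and the signs of the second eigenvector of $L(\theta^*)$ give the target exactly on every data set. If $r>1$, then also $d(\Pi_{L(\theta^*)},H)\le\varepsilon$.*
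2. *Every polynomial time learner, whatever the form of its predictor, has $\mathbb E\,CE\ge\frac12\min(r,1)-\varepsilon$ for large $\nu$, on average over the key.*

Exhaustive search over keys achieves vanishing error from polynomially many of these data sets, so the obstacle is purely computational. Just above ratio 1, even an eigenspace that nearly coincides with the target does not make learning possible.

Meilă and Shortreed's experiments use exponential similarities in place of mixtures. For that family, an analogue of Theorem 2 would solve a long-standing problem that is widely believed to be intractable.

**Proposition 5** *Let $S_{ij}=e^{-\theta^Tx_{ij}}$ with $\theta\ge0$, let $K=2$, and fix $r>0$. Suppose that whenever an $(r,\gamma)$-good $\theta^*$ exists, a learner running in time $\operatorname{poly}(n,F,1/\gamma)$ misclassifies at most a tenth of the points in expectation. Then decision trees are PAC learnable in polynomial time.*

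## 5. Optimizing the parameters

We now minimize the ratio on a single training set. The parameters range over a polytope $\Theta$ in the simplex, given by linear inequalities, possibly with auxiliary variables.

Two thresholds can be read from the identity
$$\mathit{gap}-\alpha\Delta=\lambda_1+\dots+\lambda_{K-1}+(1-\alpha)\lambda_K+\alpha\lambda_{K+1}-\langle L,H\rangle .$$
For $0\le\alpha\le\frac12$ the coefficients are non-increasing, so this function is convex in $L$ for fixed $H$. For $\alpha\le1$ they are merely non-negative. Tractability extends to this second threshold.

**Theorem 6** *Suppose that $\theta^*\in\Theta$ has ratio $r^*\le1-\tau$ and eigengap $\Delta^*\ge\gamma$, and let $0<\varepsilon\le\tau/2$. One can find $\theta\in\Theta$ with ratio at most $r^*+\varepsilon$ and eigengap at least $\tau^2\gamma/34$. The running time is a polynomial in the input size and $\log(2/\gamma)$, multiplied by*

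- *(a) $(1/\varepsilon)^{O(\tau^{-1}\log(2/\tau))}$, for any $K$, if the volumes are fixed;*
- *(b) $2^{\operatorname{poly}(K\kappa\rho/\varepsilon)}$, if the volumes are $\kappa$-comparable and $\mu_{K+1}(\theta^*)\le\rho\Delta^*$.*

**Theorem 7** *For every fixed $0<\delta\le\frac12$, it is NP-hard to distinguish minimum ratio at most $1+\delta$ from minimum ratio at least $1/\delta$. This holds for $K=2$ and unit volumes, even if the good parameter in the first case has $\Delta=1/(2n)$ and $\mu_3=2\Delta$.*

### 5.1 Computation

Here is the algorithm for Theorem 6(a). Put $\Lambda=17/(\tau\gamma)$ and $\mathcal A=\{sL(\theta):0\le s\le\Lambda,\ \theta\in\Theta\}$. By the minimax theorem,
$$J(X):=\min_{A\in\mathcal A}J(A,X)=\max_{Z\in\mathcal F}\,[d(Z,X)+h(Z)],\qquad h(Z)=\min_{A\in\mathcal A}\langle A,Z-H\rangle .$$
By Lemma 1, it suffices to minimize $J$ over projectors. Let $q=\lceil32/\tau\rceil$.

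> **Algorithm Rotate$(\hat\Pi,\delta)$**, first called with $(H,1)$
>
> 1. Record $J(\hat\Pi)$ and its minimizer. Return if $\delta\le\varepsilon^2/6$.
> 2. Find a saddle point $(\Pi',Z)$ of $d(Z,X)+h(Z)+8d(X,\hat\Pi)$, minimizing over $X\in\mathcal F$ and maximizing over $Z\in\mathcal F$. Record $J(\Pi')$ and its minimizer.
> 3. Let $e_1,\dots,e_n$ be the eigenvectors of $Z+8\hat\Pi$, in decreasing order of eigenvalue. Take each pair $K-q<i\le K<j\le K+q$ and each multiple $\phi$ of $\sqrt{\tau\delta}/10$ with $|\phi|\le4\sqrt\delta$. Replace $e_i$ in $\Pi'$ by $e_i\cos\phi+e_j\sin\phi$, and call Rotate on this projector with $(1-\tau/50)\delta$.
>
> Output the $\theta$ with the smallest recorded value.

We will show that $\Pi'$ is always a projector, and that one plane rotation suffices to move it closer to the optimum than $\hat\Pi$ was.

## 6. Discussion and conclusions

The gap–eigengap ratio was introduced as a certificate of stability. It also measures how much of a clustering can be learned efficiently. This explains why a criterion built on eigenvalues is the right one, although clustering itself uses eigenvectors.

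The results have limits. The matching constant is proved for bisections with fixed volumes, and its optimality is a worst-case statement. The learner of Theorem 3 predicts with a corrected matrix that need not be one of the $L(\theta)$. The optimal rounding and the approximation schemes have large constants. We do not know whether the dependence on $\kappa$ and $\rho$ can be made polynomial.

## Proof of Theorem 2

We state the learning step for arbitrary symmetric matrices, since it will be used twice.

**Lemma 8** *Let $L(\theta)=\sum_f\theta_fL^f$ with $\|L^f\|\le B$, and let $H$ not depend on $\theta$. For every $\theta^*$, Algorithm Learn satisfies*
$$\gamma\,\mathbb E\,(d(X,H)-r)_+\le\mathbb E\,\ell(L(\theta^*))+2KB\sqrt{2\ln F/m}.$$

**Proof** The loss depends on $\theta$ only through $\langle L(\theta),Z-H\rangle$, so it is $2KB$-Lipschitz in the $\ell_1$ norm. For convex losses with Lipschitz constant $G$, stochastic exponentiated gradient has expected excess loss at most $G\sqrt{2\ln F/m}$ (see Bubeck, 2015). By Lemma 1(1) and $z\ge\gamma$, we have $\gamma(d(X,H)-r)_+\le\ell(L(\bar\theta))$. ■

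For a good $\theta^*$, the choice $z=\Delta$, $X=\Pi_L$ gives zero loss by Lemma 1(2). Taking $B=1$ proves the first bound.

For a sign vector $y$, write $\tilde y_i=\sqrt{\pi_i}\,y_i$.

**Lemma 9** *Fix $\eta>0$. Given $\pi$, $c\le1$ and $X'\succeq0$ of trace 1, one can sample in polynomial time a sign vector $s$ such that*
$$\mathbb E\,\Big|\sum_i\pi_is_iy_i\Big|\ge c-7\eta\quad\text{for every }y\text{ with }\tilde y^TX'\tilde y\ge c .$$

**Proof** We may assume $c>7\eta$. Delete the eigenvalues of $X'$ below $\eta$. Write the entries of the remaining matrix as $\sqrt{\pi_i\pi_j}\langle a_i,a_j\rangle$, with the $a_i$ in dimension at most $1/\eta$. Then $\sum\pi_i|a_i|^2\le1$, and every admissible $y$ has $|\sum\pi_iy_ia_i|\ge c_0:=\sqrt{c-\eta}$.

Replace $a_i$ by 0 if $|a_i|>1/\eta$. Round the other $a_i$ toward zero on a grid, moving each by at most $\eta$. The $\pi$-average change is at most $2\eta$. The points now fall into a bounded number of types $t$, with vectors $a_t$ and masses $p_t$.

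Let $b_t\in[-1,1]$ be the $\pi$-mean of $y$ on type $t$, rounded toward zero to a multiple of $\eta$. Then $b$ belongs to the set $\mathcal B$ of grid vectors with $|\sum p_tb_ta_t|\ge c_0-3\eta$.

Consider the game in which we choose signs $s_t$, an opponent chooses $b\in\mathcal B$, and we receive $|\sum p_ts_tb_t|$. Its size depends only on $\eta$. For a mixed strategy $\omega$ of the opponent, define
$$Y:L^2(p)\to L^2(\omega),\qquad(Yu)(b)=\sum_tp_tb_tu_t .$$
Applying $Y$ to the coordinates of the $a_t$ shows that $\|Y\|\ge c_0-3\eta$. Let $w$ be a leading eigenvector of $YY^*$, and put $s=Y^*w/\|w\|_{L^1(\omega)}$. Since $|b_t|\le1$, we have $|s_t|\le1$. Also $\mathbb E_\omega|Ys|=\|Y\|^2$. By convexity some sign vector does at least as well.

The value of the game is therefore at least $(c_0-3\eta)_+^2$. Play an optimal mixed strategy. The rounding of $b$ costs at most a further $\eta$ against the true $y$. If $c_0\le\frac56$, this leaves at least $c_0^2-6\eta=c-7\eta$. To cover all $c_0$, use the finer mesh $\eta/3$ for $b$. The same calculation then gives
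$$(c_0-7\eta/3)_+^2-\eta/3\ge c_0^2-5\eta\ge c-7\eta .\qquad■$$

Now let $K=2$, $u=\sqrt\pi$ and $H=uu^T+vv^T$. Put $e=1-u^TXu\ge0$. The compression of $X$ to $u^\perp$ has trace $1+e$; let $X'$ be this compression divided by its trace. Then
$$v^TX'v=\frac{1+e-d(X,H)}{1+e}\ge1-d(X,H).$$
With $\bar y=\sum\pi_iy_i$, we have $\tilde y=\bar yu\pm\sqrt{1-\bar y^2}\,v$, so
$$\tilde y^TX'\tilde y\ge1-d(X,H)-\bar y^2.\tag{5}$$
For bisections $\bar y=0$. Let $\eta=\sqrt\varepsilon$. By Markov's inequality, (5) is at least $c=1-r-\eta$ with probability at least $1-\eta$. Lemma 9 gives expected correlation at least $1-r-9\eta$. Hence $\mathbb E\,CE\le r/2+5\eta$. ■

## Proof of Theorem 3

We guess a sparse approximation to the volumes, and let the learner correct it with a diagonal term. We may assume $r\le K$.

Let $s$ be a large constant and $\eta=s^{-1/2}$. Enumerate the at most $F^s$ averages $\theta'$ of $s$ vertices of the simplex. For each, put $W=D(\theta')$, and let $H_W$ be the target projector for the volumes $W$. Define $\delta_i(\theta)=D_i(\theta)/W_i-1$ and
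$$R(\theta)=\rho\gamma\operatorname{diag}\big(\eta+\delta_i(\theta)^2/\eta\big),\qquad\tilde L(\theta)=I-W^{-1/2}\big(D(\theta)-S(\theta)\big)W^{-1/2}-R(\theta).$$
The matrix $\tilde L(\theta)$ is a mixture, with weights $\theta_f\theta_{f'}$, of $F^2$ known matrices of bounded norm. Run Algorithm Learn over all mixtures of these matrices, with target $H_W$. Then choose among the $\theta'$ by validating the desired error on $O(\log F)$ further data sets. It remains to find one $\theta'$ for which $\tilde L(\theta^*)$ has small expected loss.

From now on $L,D,H,\delta,R,\tilde L$ are evaluated at $\theta^*$, and $\Pi=\Pi_L$. Put
$$\xi^2=\sum_i\delta_i^2(\Pi_{ii}+H_{ii}).$$
Following Maurey's sampling argument (Pisier, 1981), draw the $s$ vertices independently from $\theta^*$. Comparability gives $\mathbb E\,\delta_i^2\le\kappa^2/s$. So some fixed $\theta'$ has $\mathbb E\,\xi^2\le2K\kappa^2\eta^2$, where the expectation is over data sets.

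Let $t=\mu_{K+1}\le\rho\gamma$, $T=(DW^{-1})^{1/2}$ and $G=\sum_{k\le K}(t-\mu_k)v_kv_k^T$, where the $v_k$ are the leading eigenvectors of $L$. We have $I-L\succeq tI-G$ and $tT^2+R\succeq tI$. Therefore
$$I-\tilde L=T(I-L)T+R\succeq tI-TGT .$$
Since $G\preceq t\Pi$ and $|T_{ii}-1|\le|\delta_i|$, the trace norm of $TGT-G$ is at most
$$\|(T-I)G^{1/2}\|_F\big(\|TG^{1/2}\|_F+\|G^{1/2}\|_F\big)\le2t\xi\sqrt{\kappa K}.$$
Applying (1) to $G-tI$ gives, for every $Z\in\mathcal F$,
$$\langle I-\tilde L,Z\rangle\ge\sum_{k\le K}\mu_k+\Delta\,d(Z,\Pi)-2t\xi\sqrt{\kappa K}.\tag{6}$$

Next, $(H_W)_{ii}\le\kappa^2H_{ii}$. By Cauchy–Schwarz, the ratio of the two volumes of a cluster satisfies
$$\Big|\frac{\mathit{Vol}_DC_k}{\mathit{Vol}_WC_k}-1\Big|=\Big|\sum_{i\in C_k}\delta_i(H_W)_{ii}\Big|\le\kappa\xi.\tag{7}$$
Hence
$$\langle I-\tilde L,H_W\rangle\le(1+\kappa\xi)\,\mathit{MNCut}+\rho\gamma(K\eta+\kappa^2\xi^2/\eta).\tag{8}$$
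Here $\mathit{MNCut}\le(K+r)\rho\gamma$. Take $z=\Delta$ and $X=\Pi$ in (4). Subtracting (6) from (8) and using $\mathit{gap}\le r\Delta$ gives $\ell(\tilde L)=O(\gamma(\xi+\eta+\xi^2/\eta))$.

Thus $\mathbb E\,\ell(\tilde L)=O(\gamma\eta)$, with a constant depending only on $K,\kappa,\rho$. For large $s$, Lemma 8 gives the first bound. For bisections, (7) implies $\bar y=O(\xi)$ under the volumes $W$. The second bound then follows from (5) and Lemma 9 as before. ■

## Proof of Theorem 4

We hide the computation of $\psi_k$ in directions with very negative eigenvalues. These directions steer the leading eigenvector but are orthogonal to the target.

**A signed tree.** Fix constants $N\ge2$, $p\in(0,1]$ with $pN$ an integer, and $\beta\ge0$. Draw inputs $z_1,\dots,z_{pN}$. Set $y_i=\psi_k(z_i)$ for $i\le pN$, and $y_i=1$ for the remaining $i\le N$.

By Barrington (1989), from each $z_i$ we can construct a polynomial size branching program that reads the key and outputs $y_i$. Merge all sinks of these programs into one root. Give sign $-1$ to edges that entered a sink with output $-1$, and sign $+1$ to all others. Let $a$ be the number of nodes.

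Each edge is labeled by one of the $F=2\nu$ literals of the key. For a literal $f$ put
$$C^f=\sum_{(v,w)\text{ labeled }f}(e_v-\operatorname{sign}(v,w)e_w)(e_v-\operatorname{sign}(v,w)e_w)^T .$$
Let $\theta^*$ be uniform on the true literals. Every node other than the root has exactly one outgoing edge with a true label. Hence $\nu C(\theta^*)$ is the signed Laplacian of a spanning tree. Its kernel is spanned by the sign vector $c$ whose entry $c_v$ is the output reached from $v$, with $c_{\rm root}=1$. Conjugating by $\operatorname{diag}(c)$ gives an ordinary tree Laplacian, so the other eigenvalues are at least $a^{-2}$.

Let row $i$ of the $N\times a$ matrix $B$ select the start node of program $i$, or the root if $i>pN$. Then $Bc=y$.

**The spectrum.** Let $u\in\mathbb R^N$ be the normalized indicator of $\{i>pN\}$, or 0 if $p=1$. Define
$$M^f=\begin{pmatrix}\beta uu^T&tB\\ tB^T&-t^2\frac Na(I+tC^f)\end{pmatrix}.$$
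These matrices do not depend on the key. For $|\lambda|\le\beta+2$ and large $t$, the lower block of $M(\theta^*)-\lambda I$ is negative definite. Its Schur complement is $G(\lambda)-\lambda I$, where
$$G(\lambda)=\beta uu^T+B\Big[\tfrac Na\big(I+tC(\theta^*)\big)+\lambda t^{-2}I\Big]^{-1}B^T .$$
Uniformly in this range of $\lambda$, the matrix $G(\lambda)$ is within $\operatorname{poly}(\nu)/t$ of
$$G=\beta uu^T+yy^T/N .$$

Let $g_1>g_2\ge0$ be the leading eigenvalues of $G$. By the inertia formula for Schur complements, $M(\theta^*)$ and $G(\lambda)$ have equally many eigenvalues above $\lambda$. So the two leading eigenvalues of $M(\theta^*)$ are within $\operatorname{poly}(\nu)/t$ of $g_1,g_2$.

The leading unit eigenvector $(v,v')$ of $M(\theta^*)$ satisfies $G(\lambda)v=\lambda v$ and $|v'|\le\operatorname{poly}(\nu)/t$. Thus $v$ is within $\operatorname{poly}(\nu)/t$ of the leading eigenvector of $G$. That vector is a non-negative combination of $u$ and $y$, with a positive constant coefficient on $y$. Take $t$ to be a sufficiently large polynomial. Then all these errors, as well as $\sqrt a\,|v'|$, are $o(1)$.

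**The data set.** Let $b$ be the least power of 4 with $b\ge a+2$. Let $h_0=\mathbf 1,h_1,\dots$ be the rows of a Hadamard matrix of order $b$. Take $n=Nb$ points in $N$ blocks.

Define an isometry $U:\mathbb R^{N+a}\to\mathbf 1^\perp$. It sends coordinate $i\le N$ to $h_1/\sqrt b$ on block $i$. It sends the other coordinates to $h_2/\sqrt b,\dots,h_{a+1}/\sqrt b$ on the first block. Set
$$S^f=\mathbf 1\mathbf 1^T/n+\omega\,UM^fU^T,$$
where $\omega$ is an inverse polynomial with $\omega\|M^f\|\le1/(2n)$ for all $f$ and all inputs. These are similarity matrices with unit volumes. The target is $y_ih_1$ on block $i$, which is a bisection.

The second eigenvector of $S(\theta^*)$ is $U(v,v')$, and its signs are exactly the target. The eigengap is $\omega(g_1-g_2+o(1))$, and the ratio is
$$\frac{g_1-\beta(1-p)}{g_1-g_2}+o(1).\tag{9}$$
If $r\le1$, choose $p\in(r-\varepsilon/2,r)$. Since $\beta\le g_1\le\beta+1$ and $g_2\le1$, the fraction in (9) is at most $(1+\beta p)/(\beta-1)$. This is below $r$ for large $\beta$. If $r>1$, choose $p=1$ and $\beta=0$. Then (9) tends to 1, and the eigenvector tends to the normalized target. This proves part 1.

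**Unpredictability.** The correlation of any output with the target has the form $N^{-1}\sum_i\alpha_iy_i$, where $\alpha_i\in[-1,1]$ is determined by the output.

Suppose that all values of $\psi_k$ in the training and test targets are replaced by independent random signs. Then the test signs $y_1,\dots,y_{pN}$ are independent of the output. The expected absolute correlation is at most $1-p+N^{-1/2}$, so $\mathbb E\,CE\ge(p-N^{-1/2})/2$.

A distinguisher can build the data sets from its examples, run the learner, and accept with probability equal to the test error. By pseudorandomness, the same bound therefore holds up to $o(1)$ for the true labels. Taking $N\ge4/\varepsilon^2$ proves part 2. ■

## Proof of Proposition 5

Write a decision tree $\psi$ with at most $T$ leaves as $T$ positive and $T$ negative conjunctions, padding with unsatisfiable ones. Every input satisfies exactly one conjunction.

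Given $N=20T$ examples $z_i$, create points $(i,\sigma)$ and anchors $(a,\sigma)$, where $\sigma=\pm1$ and $a$ indexes the conjunctions. Their targets are $\sigma\psi(z_i)$ and $\sigma$ respectively. Call $\{(i,\sigma),(a,\sigma\operatorname{sign}a)\}$ a link of type $a$.

For each $a$ and each literal, introduce a feature that is 1 on those links of type $a$ where $z_i$ falsifies the literal, and 0 on all other pairs. One more feature is 0 on links, on the diagonal and between anchors with equal $\sigma$, and is 1 elsewhere. These features can be computed without knowing the tree.

Give weight $B$ to the last feature and to each pair of a conjunction with one of its literals, and weight 0 to the rest. As $B\to\infty$, the similarity tends to a 0–1 matrix whose two components are the target clusters. Each component has diameter at most 3. The gap therefore tends to 0, and the limiting eigengap is at least $1/(3n^2)$. There are finitely many data sets, so a finite $B$ is $(r,1/(4n^2))$-good.

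The learner thus misclassifies an expected fraction at most $0.11$ of the non-anchor points. To predict $\psi(z)$, put $z$ and a labeled example at random positions of a fresh data set. Compare the clusters of a random copy of each, correcting for their signs $\sigma$. The prediction has error at most $0.22$ under every input distribution. Boosting (Schapire, 1990) completes the proof. ■

## Proof of Theorem 6

### Part (a)

**Lemma 10** *Let $P,Q$ be rank $K$ projectors, and let $u\in\operatorname{range}P$ and $u'\in\ker P$ be unit vectors. Suppose that the compression of $Q$ to $u,u'$ is $\operatorname{diag}(\beta_1,\beta_2)$ with $\beta_1\ge\beta_2$. Then $d(P,Q)\ge1-\beta_1+\beta_2$.*

**Proof** Let $Q'$ be the compression of $Q$ to $\{u,u'\}^\perp$. Then $\langle P,Q\rangle\le\beta_1+\sigma_{K-1}(Q')$, so it suffices to show $\sigma_{K-1}(Q')\le K-1-\beta_2$.

This is clear if $\beta_2=0$. If $\beta_1=1$, it follows from $\operatorname{tr}Q'=K-\beta_1-\beta_2$. Otherwise, by the CS decomposition (Stewart and Sun, 1990), the eigenvalues of $Q'$ in $(0,1)$ are exactly $1-\beta_1$ and $1-\beta_2$. The trace forces $K-2$ eigenvalues equal to 1, and the claim follows. ■

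Write $L^*=L(\theta^*)$ and $\Pi^*=\Pi_{L^*}$.

**Lemma 11** *Suppose that a call reaching step 2 has $d(\hat\Pi,\Pi^*)\le\delta\le1$. Then either $J(\Pi')\le r^*$, or some projector $P$ formed in step 3 has $d(P,\Pi^*)\le(1-\tau/50)\delta$.*

**Proof** The matrix $N=Z+8\hat\Pi$ has eigenvalues $n_i\in[0,9]$, trace $9K$ and eigengap at least 7. Since $\Pi'$ maximizes $\langle N,X\rangle$ over $\mathcal F$, it is the projector $\Pi_N$. This holds in every call. Put
$$a=9K-\langle N,\Pi'\rangle,\qquad b=d(Z,\Pi^*),\qquad d'=d(\Pi',\Pi^*).$$
By (1),
$$7d'\le\langle N,\Pi'-\Pi^*\rangle\le b+8\delta-a.\tag{10}$$

*Bounds on $a$ and $b$.* Assume $J(\Pi')>r^*$. The saddle point property and Lemma 1(2) give
$$a+h(Z)\ge J(\Pi')>r^*\ge J(\Pi^*)\ge b+h(Z).$$
Thus $a>b$, and by (10), $h(Z)>r^*-b-8$. On the other hand, (1) gives
$$h(Z)\le\Lambda\langle L^*,Z-H\rangle\le\Lambda\Delta^*(r^*-b).$$
So $(\Lambda\Delta^*-1)(b-r^*)<8$, which yields $b\le1-\tau/2$. Finally, (2) gives $a\le9K-\langle N,\hat\Pi\rangle=d(Z,\hat\Pi)\le4$.

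*Choice of the plane.* Work in the eigenbasis of $N$. For $i\le K$ let $p_i=9-n_i$ and $s_i=1-\Pi^*_{ii}$. For $j>K$ let $p_j=n_j$ and $s_j=\Pi^*_{jj}$. On each of the two index ranges, the $p$'s sum to $a$ and the $s$'s sum to $d'$. Outside the windows of step 3, every $p$ is at most $a/q\le\tau/8$. Choose $i$ and $j$ in their windows to maximize $s_i$ and $s_j$. Then
$$\langle N,\Pi'-\Pi^*\rangle=9d'-\sum_lp_ls_l\ge(9-\tau/4)d'-a(s_i+s_j).\tag{11}$$

*The best rotation.* Let $\beta_1\ge\beta_2$ be the eigenvalues of the $(i,j)$ principal block of $\Pi^*$. Rotate $e_i$ to its leading eigenvector, through an angle $|\phi^*|\le\pi/2$. Call the resulting projector $\Pi''$. Then
$$d'':=d(\Pi'',\Pi^*)=d'-(\beta_1-\Pi^*_{ii})\le d'.$$
By Lemma 10 and $\beta_1+\beta_2=\Pi^*_{ii}+\Pi^*_{jj}$,
$$s_i+s_j=(1-\beta_1+\beta_2)+2(d'-d'')\le2d'-d''.$$
Substitute this into (11). Using (10), $a\le4$ and $d'\ge d''$, we obtain
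$$8\delta\ge(a-b)+(9-\tau/4-a)d''.$$
If $d''\ge1$, the right side would exceed 8. So $d''<1$, and the right side equals
$$(a-b)(1-d'')+(9-\tau/4-b)d''\ge(8+\tau/4)d''.$$
Hence $d''\le(1-\tau/33)\delta$.

*The grid.* By (2) and (10), $\sin^2\phi^*=d(\Pi',\Pi'')\le4d'\le32\delta/7$. Thus $|\phi^*|\le4\sqrt\delta$. Replacing $\phi^*$ by a neighboring grid angle $\phi$ increases the distance by $(\beta_1-\beta_2)\sin^2(\phi-\phi^*)\le\tau\delta/100$. Since $\frac1{33}-\frac1{100}\ge\frac1{50}$, the lemma follows. ■

The first call has $d(H,\Pi^*)\le r^*\le1$ by (1). Hence either a value at most $r^*$ is recorded, or some call has $d(\hat\Pi,\Pi^*)\le\varepsilon^2/6$. In the latter case (2) gives
$$d(Z,\hat\Pi)\le(1+\varepsilon/2)\,d(Z,\Pi^*)+\varepsilon/2\qquad\text{for all }Z\in\mathcal F .$$
Taking $A=(1+\varepsilon/2)L^*/\Delta^*$ and using (1), we get $J(\hat\Pi)\le r^*+\varepsilon$.

By Lemma 1(3), the output has ratio at most $r^*+\varepsilon$ and eigengap at least $\tau/(2\Lambda)=\tau^2\gamma/34$. The recursion has branching $O(\tau^{-5/2})$ and depth $O(\tau^{-1}\log(1/\varepsilon))$, which gives the running time. ■

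### Part (b)

We use the linearization of the concave–convex procedure (Yuille and Rangarajan, 2003), and branch on its dual solution when it fails. Bounding the number of guesses by a squared norm is an idea familiar from Frieze and Kannan (1999) and Har-Peled and Varadarajan (2002).

Guess a power of two $\eta\in[\varepsilon\Delta^*/(8K),\varepsilon\Delta^*/(4K)]$. Guess the $K$ terms of $\mathit{MNCut}(\theta^*)$, rounded up to multiples $\phi_k$ of $\eta$. For $2\le k\le K+1$, guess $\mu_k(\theta^*)$, rounded down to a multiple $t_k$ of $\eta$. There are $O(\log(4/\gamma))$ choices for $\eta$ and $O(K^2\rho/\varepsilon)$ for each other number. Add to $\Theta$ the linear constraints $\mathit{Cut}(C_k,\overline{C_k})\le\phi_k\mathit{Vol}\,C_k$.

Let $D_0=\operatorname{diag}(\min_fD^f_i)$, so that $D_0\preceq D(\theta)\preceq\kappa D_0$. Define
$$M_k(\theta)=\eta^{-1}D_0^{-1/2}\big(S(\theta)-(1-t_k)D(\theta)\big)D_0^{-1/2}.$$
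For correct guesses, $M_k(\theta^*)$ has at most $k-1$ positive eigenvalues, each at most $\kappa t_k/\eta$. Thus $M_k(\theta^*)\preceq V_k^*V_k^{*T}$ for some $n\times(k-1)$ matrices with
$$\sum_k\|V_k^*\|_F^2\le R:=8K^3\kappa\rho/\varepsilon .$$

Conversely, suppose that $M_k(\theta)\preceq V_kV_k^T+2I$ for all $k$, with $V_k$ of the same shapes. The Courant–Fischer theorem, applied on $\ker V_k^T$, gives $\mu_k(\theta)\ge t_k-2\eta$. Since $\Delta-\mathit{gap}=\sum_{k<K}\mu_k+\mu_{K+1}-\mathit{MNCut}$, it follows that
$$\mathit{gap}(\theta)\le(r^*+\varepsilon)\Delta^*,\qquad\Delta(\theta)-\mathit{gap}(\theta)\ge(1-r^*-\varepsilon)\Delta^*.$$
Such a $\theta$ satisfies the theorem.

To find one, start from estimates $\hat V_k=0$. Over $\theta$ and $\sum\|V_k\|_F^2\le R$, minimize the largest eigenvalue among the matrices
$$M_k(\theta)-V_kV_k^T+(V_k-\hat V_k)(V_k-\hat V_k)^T .$$
These matrices are affine in $(\theta,V)$, so this is a semidefinite program. If its value is at most 2, we are done.

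Otherwise its dual supplies $X_k\succeq0$, of total trace 1, whose total inner product with these matrices exceeds 2 at every feasible point. Evaluating at $(\theta^*,V^*)$, with $E_k=V_k^*-\hat V_k$, gives
$$\sum_k\langle X_k,E_kE_k^T\rangle>2 .$$
As long as $\sum\|E_k\|_F^2\le R$, the eigenvalues of the $X_k$ below $1/R$ contribute at most 1. So one of the at most $R$ remaining eigenvectors $x$ has $|E_k^Tx|>1$. Some column of $E_k$ then has inner product with $x$ larger than $K^{-1/2}$ in absolute value. Adding $\pm K^{-1/2}x$ to that column of $\hat V_k$ decreases $\sum\|E_k\|_F^2$ by more than $1/K$.

Branch over the at most $2KR$ choices of eigenvector, column and sign. Some branch succeeds within $KR$ steps. Among all candidates with eigengap at least $\tau^2\gamma/34$, return the one with the smallest ratio. ■

## Proof of Theorem 7

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). An instance is a biregular bipartite graph in which every edge $uv$ carries a map $p_{uv}$ from labels of $u$ to labels of $v$. For suitable constant alphabets, it is NP-hard to distinguish instances where some labeling satisfies every edge from instances where no labeling satisfies more than a fraction $\delta^4$. Encode the right labels in $\{0,1\}^q$.

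The first step follows the reductions from two-prover games to quadratic programming (Bellare and Rogaway, 1995). Consider signed measures $w_u,w_v$ on labels, with $\|w_u\|_1\le1$, such that $p_{uv}$ pushes $w_u$ forward to $w_v$ on every edge. Let $\mathcal Q\subseteq[-1,1]^N$ be the polytope of vectors
$$z_{v,a}=\sum_l(-1)^{a\cdot l}w_v(l),\qquad a\in\{0,1\}^q .$$
This polytope is symmetric about 0. In the satisfiable case it contains a sign vector.

In the other case, label the vertices independently with probabilities $|w_u|$ and $|w_v|$, completed arbitrarily. Edge $uv$ is satisfied with probability at least $\|w_v\|_2^2$. By Parseval's identity and regularity, every $z\in\mathcal Q$ therefore has $|z|^2\le\delta^4N$.

Let $Z$ range over the symmetric matrices with all rows in $\mathcal Q$. Take $n=4N$ points $(i,\sigma,\sigma')$, where $\sigma,\sigma'=\pm1$, with target $\sigma$. Define
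$$M_{(i,\sigma,\sigma'),(j,\varsigma,\varsigma')}=\frac{\sigma'\varsigma'Z_{ij}-\delta\sigma\varsigma}{n},\qquad S=I-\frac1n\Big(I-\frac{\mathbf 1\mathbf 1^T}n-\frac M2\Big).$$
We may assume that $\delta$ is rational. The matrix $S$ has unit row sums, and its off-diagonal entries lie in $[0,2/n^2]$. It is therefore a mixture of the identity and the transposition matrices, with weights affine in $Z$. These matrices are the features, and the attainable weights form $\Theta$.

On $\mathbf 1^\perp$, the spectrum of $M$ consists of the spectrum of $Z/N$, the eigenvalue $-\delta$ on the target vector, and zeros. If $m_1\ge m_2\ge0$ are its two largest eigenvalues, then
$$\mathit{gap}=\frac{m_1+\delta}{2n},\qquad\Delta=\frac{m_1-m_2}{2n}.$$
In the satisfiable case, take $Z=zz^T$ for a sign vector $z\in\mathcal Q$. Then $m_1=1$ and $m_2=0$. The ratio is $1+\delta$, with $\Delta=1/(2n)$ and $\mu_3=1/n$. In the other case, every feasible $Z$ has $m_1\le\|Z\|_F/N\le\delta^2$, so the ratio is at least $1/\delta$. ■
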